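# WHAT PRETRAINING DATA IS WORTH BEYOND THE CHECKPOINT: A $b/N$ LAW FOR BAYESIAN GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fine-tuning usually has access to a pretrained checkpoint but not to the data behind it. Prior-guided methods try to recover the benefit of that data from the checkpoint, sometimes with a stored statistic such as a Fisher matrix. In this work, we bound what any stored statistic can add, on any target task. We study well-specified Bayesian models whose $K$ logits ($K$ fixed) are linear in $d$ concentrated features of known distribution, and we take the posterior mean as the checkpoint. Our first theorem covers softmax, logistic and linear regression with well-conditioned features, a bounded, nondegenerate, strongly log-concave prior, and $d\le N\le d^2$ pretraining examples. The best summary carrying $b\le d^2$ nats about the pretraining set can lower the total Kullback–Leibler risk of fine-tuning by $\Theta(b/N)$, up to an additive $O(d^{K/(K+2)}\log d)$. For $N\asymp d$, subquadratic summaries are therefore asymptotically useless, while replay can keep a constant advantage. Our second theorem allows arbitrary bounded priors and nonconvex losses, under regularity and unbiased-estimation conditions. For all but $o(d)$ sample sizes $N=O(d)$, summaries of size $o(dp)$ are worth $o(d)$, where $p\gg\log d$ is the concentration parameter of the features.

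## 1 INTRODUCTION

Pretrained models are commonly released without their training data. This matters for adaptation, because replaying pretraining examples can improve performance on the target task itself (Kotha & Liang, 2026). Many methods aim to substitute for replay. They penalize distance from the checkpoint (Li et al., 2018), store curvature information (Kirkpatrick et al., 2017), or keep a few distilled examples (Wang et al., 2018).

Prior-Guided Importance Weighting (PGIW; Anonymous, 2027) gives this aim a precise form. It reweights target examples using the pretrained model, and for fixed dimension and small task shift it reproduces the first-order Kullback–Leibler (KL) risk of weighted replay. That analysis leaves two questions open when the number of parameters is comparable to the number of examples. Can a checkpoint still replace the data? If it cannot, how much of the difference can be recovered by releasing something more?

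In this work, we answer both questions for a class of Bayesian models. We allow the pretrainer to release, along with the checkpoint, an arbitrary summary of its $N$ examples. We place no restriction on how the summary is computed, how it is used, or what the target task is. Our main contributions are as follows.

- **Exchange rate.** For canonical generalized linear models with concentrated, well-conditioned features and a regular strongly log-concave prior, $b\le d^2$ nats of summary are worth $\Theta(b/N)$ nats of total KL risk. This holds for $d\le N\le d^2$, up to an additive term sublinear in $d$ (Theorem 1). A noisy Gram matrix of the features attains the rate.
- **Sufficiency without convexity.** For arbitrary bounded priors and possibly nonconvex losses, under the conditions of Theorem 3, no summary of size $o(dp)$ improves on the checkpoint at leading order, for most $N=O(d)$. Examples include binary weights and quadratic networks of any width.
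- **Separation from replay.** In the setting of Theorem 1 with $N\asymp d$, any subquadratic summary can be replaced by $o(d)$ extra target examples. When the target task continues the pretraining task, replay beats all such summaries by a constant in average KL risk (Corollary 4).

## 2 PRELIMINARIES

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. Information is measured in nats.

### 2.1 Transport Inequalities

A probability measure $\rho$ satisfies $T_2(p)$ if
$$W_2^2(\nu,\rho)\le \tfrac2p\,\mathrm{KL}(\nu\|\rho)\qquad\text{for all }\nu, \tag{1}$$
where $W_2$ is the quadratic Wasserstein distance. We use the following facts (Talagrand, 1996; Otto & Villani, 2000; Gozlan & Léonard, 2010).

- The standard Gaussian satisfies $T_2(1)$, and the uniform law on the unit sphere of $\mathbb R^m$ satisfies $T_2(m-2)$.
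- Products of $\rho$ satisfy $T_2(p)$, and $a$-Lipschitz images of $\rho$ satisfy $T_2(p/a^2)$.
- For 1-Lipschitz $f$, we have $\mathbb E_\rho e^{t(f-\mathbb E_\rho f)}\le e^{t^2/(2p)}$.

### 2.2 Strong Log-Concavity and Gaussian Channels

A density $\mu\propto e^{-V}$ is $\lambda$-strongly log-concave if $V-\lambda|\cdot|^2/2$ is convex, with the value $+\infty$ allowed. Such a measure satisfies $T_2(\lambda)$, as well as the logarithmic Sobolev and Poincaré inequalities (Bobkov & Ledoux, 2000):
$$\mathrm{KL}(\nu\|\mu)\le\frac1{2\lambda}\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2,\qquad \mathrm{Var}_\mu f\le\frac1\lambda\mathbb E_\mu|\nabla f|^2. \tag{2}$$

Let $S_t=\sqrt t\,W+G$, where $W$ is square integrable and $G$ is standard Gaussian and independent of $(W,U)$. The I-MMSE identity (Guo et al., 2005) states that
$$I(W;S_t\mid U)=\frac12\int_0^t\mathbb E\big|W-\mathbb E[W\mid S_s,U]\big|^2\,ds. \tag{3}$$

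Finally, for random vectors $a$ and $g$, Cauchy–Schwarz applied to each coordinate of $a$ gives
$$\big|\mathbb E\,ag^\top\big|^2\le \mathbb E|a|^2\,\big\|\mathbb E\,gg^\top\big\|. \tag{4}$$

### 2.3 Problem Formulation

**Pretraining.** A parameter $\theta\in\mathbb R^{d\times K}$ is drawn from a prior $\pi$. The dataset $\mathcal D=(x_i,y_i)_{i\le N}$ is i.i.d. given $\theta$. Its features $x_i\sim\rho$ are independent of $\theta$, and its labels $y_i\in\mathbb R^K$ have density $P(y\mid u)$ at the logits $u=\theta^\top x_i$. The prior, the feature law and the label model are known to everyone. Throughout, $d\ge2$, and for a constant $L\ge1$ we assume
$$|\theta|\le L\sqrt d,\qquad |x|\le1,\qquad \Sigma:=\mathbb E\,xx^\top\preceq \tfrac Ld I,\qquad \rho\text{ satisfies }T_2(p). \tag{5}$$
The features may have dependent, non-Gaussian coordinates. For instance, they may be the output of a frozen Lipschitz network applied to a Gaussian latent vector.

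The **checkpoint** $M$ is the posterior mean $\hat\theta=\mathbb E[\theta\mid\mathcal D]$, with entries rounded to multiples of $1/(Nd)$. A **summary** is any possibly randomized function $S$ of $\mathcal D$, and its **size** is $I(\mathcal D;S)$. A string of $b$ bits has size at most $b$. We define
$$\mathcal V_N(b)=\sup\big\{I(\theta;S\mid M):\ I(\mathcal D;S)\le b\big\}. \tag{6}$$

**Fine-tuning.** A target task consists of a parameter $\vartheta$, jointly distributed with $\theta$ in any way, and examples $O_1,O_2,\dots$ drawn i.i.d. from any model $P_\vartheta$. Given $\theta$, the task is independent of $(\mathcal D,S)$. We use the same risk as Anonymous (2027), averaged over the parameters. The best risk attainable from a release $U$ and $n$ target examples is
$$R_n(U)=\inf_{\hat P}\mathbb E\,\mathrm{KL}\big(P_\vartheta\,\|\,\hat P(U,O_{1:n})\big)=I(\vartheta;O_{n+1}\mid U,O_{1:n}).$$
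The chain rule gives $R_n(M)=R_n(M,S)+g_n$, where $g_n=I(S;O_{n+1}\mid M,O_{1:n})\ge0$. By data processing,
$$\sum_{n<k}g_n=I(S;O_{1:k}\mid M)\le I(\theta;S\mid M). \tag{7}$$
Equality holds as $k\to\infty$ whenever the target examples identify $\theta$. Thus $\mathcal V_N(b)$ is the largest total reduction in KL risk that a summary of size $b$ can bring, over all target tasks.

## 3 THE VALUE OF PRETRAINING DATA

### 3.1 Theory of the Exchange Rate

Our first result uses three assumptions in addition to (5).

- **(A1) Features.** $p\ge d/L$ and $\Sigma\succeq I/(Ld)$.
- **(A2) Labels.** $P(y\mid u)=\exp(\langle y,u\rangle-\psi(u))$ with respect to a base measure. The Hessian $\nabla^2\psi$ is positive definite, bounded and Lipschitz on $\mathbb R^K$.
- **(A3) Prior.** $\pi$ is 1-strongly log-concave, with differential entropy at least $-Ld$.

Assumption (A2) covers linear regression, logistic regression, and softmax regression with $K+1$ classes. A standard Gaussian conditioned on $|\theta|\le2\sqrt{dK}$ satisfies (A3). Put
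$$\varepsilon_d=d^{K/(K+2)}\log d .$$

**Theorem 1.** *(proved in Appendices B.2 and B.3) Assume (5) and (A1)–(A3). There are constants $c,C>0$, depending only on $K,L,\psi$, such that for all $d\le N\le d^2$ and $0\le b\le d^2$,*
$$c\,\frac bN-C\varepsilon_d\ \le\ \mathcal V_N(b)\ \le\ C\,\frac bN+C\varepsilon_d. \tag{8}$$
*The upper bound holds for every $b\ge0$. The lower bound is attained by the Gram matrix $\sum_ix_ix_i^\top$ with added Gaussian noise.*

**Remark 2.** In fixed dimension, an efficient estimator loses a small amount of information, which the observed curvature helps to recover (Efron, 1975; Efron & Hinkley, 1978). Theorem 1 is a high-dimensional counterpart that prices every possible summary. Its two sides match when $b/N\gg\varepsilon_d$. For $N\asymp d$, this covers all budgets $d\varepsilon_d\ll b\le d^2$.

Data processing alone gives $\mathcal V_N(b)\le b$, and Theorem 1 improves the slope by a factor of order $N$. The upper bound also shows that the posterior mean is the right checkpoint to release. Any other estimator, stored with $O(\log d)$ bits per weight, is itself a summary and adds only $O(\varepsilon_d)$.

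The upper bound rests on a comparison of two datasets. One is consistent with the summary, and the other only with the checkpoint and a coarse record of its training logits. By (1), the two can be coupled so that their features are close. Their posteriors have nearly the same mean, which cancels the linear part of the difference between their losses. What remains is a difference of Hessians, which we control with (2).

### 3.2 Arbitrary Priors and Nonconvex Models

We now drop (A1)–(A3). The prior may be any distribution on the ball in (5). It can therefore encode sparsity, quantized weights or a nonlinear parametrization. We assume the following instead.

- **(B1) Regularity.** For $w=(u,y)$, the loss $\ell(w)=-\log P(y\mid u)$ satisfies
$$|\ell(w)-\ell(w')|\le L(1+|w|+|w'|)\,|w-w'|.$$
Moreover, $\mathbb E|(\theta^\top x,y)|^4\le L$.
- **(B2) Unbiased estimation.** Some function $g(x,y)\in\mathbb R^{d\times K}$ satisfies $\mathbb E[g\mid\theta]=\theta$ and $\mathbb E[\langle v,g\rangle^2\mid\theta]\le Ld|v|^2$ for all $v$, almost surely.

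**Theorem 3.** *(proved in Appendix B.4) Assume (5), (B1) and (B2), and let $\beta=(b+d\log d)/(dp)\le1$. There is a constant $C$, depending only on $K$ and $L$, such that*
$$\frac1{d}\sum_{1\le N\le Ld}\frac{\mathcal V_N(b)}d\ \le\ C\Big(\beta^{1/8}+d^{-1/(4K+1)}\log d\Big). \tag{9}$$
*In particular, if $p/\log d\to\infty$ and $b=o(dp)$, then $\mathcal V_N(b)=o(d)$ for all but $o(d)$ of the sample sizes $N\le Ld$.*

A summary of $N$ examples is also a summary of any larger sample. So for every $N=O(d)$, a checkpoint trained on $N+o(d)$ examples matches all summaries of size $o(dp)$ of the original $N$, up to $o(d)$ in total risk. The scale $dp$ cannot be increased in general, because linear regression satisfies both theorems with $p\asymp d$.

The following models satisfy the assumptions, after enlarging $L$.

**Regression with any prior.** Let $y=\theta^\top x+\mathcal N(0,I_K)$, with features satisfying (5), $\Sigma\succeq I/(Ld)$ and $\mathbb E\langle v,x\rangle^4\le L|v|^4/d^2$. Then (B2) holds for $g=\Sigma^{-1}xy^\top$, by Cauchy–Schwarz.

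**Quadratic networks.** Let $z$ be uniform on the unit sphere of $\mathbb R^m$ and $x=zz^\top-I/m$, viewed in the space of traceless symmetric matrices. Then $d=m(m+1)/2-1$ and $p=(m-2)/2$. Rotation invariance gives $\Sigma=(1-1/m)I/d$, and the $L^4$ and $L^2$ norms of quadratic polynomials on the sphere are equivalent. The regression example therefore applies to $\sum_ja_j(\langle w_j,z\rangle^2-|w_j|^2/m)$. The width and the weight distribution are arbitrary, subject to the norm bound in (5).

**Nonconvex classifiers.** Let $x$ be uniform on the unit sphere, and let $\theta^\top\theta=dI_K$ almost surely. For $K=1$, this allows every prior on $\{\pm1\}^d$. Take any label model satisfying (B1) for which some bounded $\tau(y)\in\mathbb R^K$ makes $B=\mathbb E[u\,\tau(y)^\top]$ boundedly invertible. Since $\mathbb E[x\mid\theta,u]=\theta u/d$, (B2) holds for $g=d\,x\tau(y)^\top B^{-1}$.

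### 3.3 Consequences for Fine-Tuning

**Corollary 4.** *(proved in Appendix B.5) Assume (5) and (A1)–(A3), and let $d\le N\le Ld$. There are constants $c,C,d_0>0$ and a positive integer $a$, depending only on $K,L,\psi$, such that the following hold for $d\ge d_0$.*

*(i) For every target task, every summary $S$ of size at most $b$, and all $n,k\ge0$,*
$$R_{n+k}(M)\le R_n(M,S)+\frac{C(b/N+\varepsilon_d)}{k+1}.$$

*(ii) Suppose the target examples are fresh draws from the pretraining model. Then every summary $S$ of size at most $cd^2$ satisfies*
$$\frac1{ad}\sum_{n<ad}\big(R_n(M,S)-R_n(\mathcal D)\big)\ge c .$$

PGIW, distillation from the checkpoint and self-generated replay all have $b=0$. A stored diagonal Fisher matrix has $b=O(d\log d)$. A rank-$r$ curvature sketch, or $r$ real or distilled examples, has $b=O(rd\log d)$ at logarithmic precision.

For $r=o(d/\log d)$, part (i) says that $o(d)$ extra target examples compensate for discarding any of these summaries, up to $o(1)$ in risk. Part (ii) says that none of them matches replay. The fixed-dimensional equivalence between a checkpoint and its training data thus fails in the proportional regime, for every fine-tuning algorithm.

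## 4 RELATED WORK

Our work connects to information loss in estimation, memory-bounded learning, and continual learning. The information lost by maximum likelihood in fixed dimension is governed by statistical curvature (Efron, 1975), and Liu & Ihler (2014) apply this to combining estimators. Dobriban & Sheng (2021) compute the loss from averaging least-squares estimators in proportional dimension. These works do not optimize over summaries of a given size.

Sharan et al. (2019) prove memory–sample lower bounds for streaming Gaussian regression. For noiseless measurements, OpenAI (2026) obtains the bound $\Omega(d\log(1/\epsilon))$ on the samples needed for error $\epsilon$ with $O(d^2)$ bits of memory. Chen et al. (2022) give worst-case memory lower bounds for continual learning. Li et al. (2025) establish a memory–risk trade-off among quadratic regularizers for one-hot features, and leave other families of methods open.

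Our setting has a single handoff and noisy labels. To our knowledge, neither the rate $b/N$ over all summaries nor the sufficiency of the posterior mean under arbitrary priors was known. Two proof ideas have precedents. Polyanskiy & Wu (2016) use transport inequalities to compare information quantities. The telescoping covariance bound in Appendix B.4 adapts the argument of Eldan (2020) and El Alaoui & Montanari (2022), with training examples in place of Gaussian observations.

## 5 CONCLUSION

We measured the value of pretraining data by the total KL risk it can save beyond a posterior-mean checkpoint. For regular generalized linear models, a summary of size $b\le d^2$ is worth $\Theta(b/N)$, up to a sublinear additive term. Under the conditions of Theorem 3, small summaries remain negligible at most sample sizes without any convexity. In the generalized linear setting with $N\asymp d$, closing the gap to replay requires a summary of order $d^2$, which is the number of entries in the dataset.

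## APPENDIX

## A NOTATION

| Notation | Description |
|---|---|
| $X$, $W=X^\top X$ | Feature matrix with rows $x_i^\top$, and its Gram matrix |
| $F(\theta)$ | Training loss $-\sum_i\log P(y_i\mid\theta^\top x_i)$ |
| $\mu\propto e^{-F}\pi$ | Posterior given $\mathcal D$, with mean $\hat\theta$ |
| $\Xi$ | The $d\times d$ matrix $\mathbb E_\mu(\theta-\hat\theta)(\theta-\hat\theta)^\top$ |
| $X',W',F',\mu',\hat\theta',\Xi'$ | The same objects for a second dataset $\mathcal D'$ |
| $\Delta$ | $X'-X$ |

Constants $c,C>0$ may change from line to line and have the dependence stated in each theorem. In both theorems $N$ is polynomially bounded in $d$, so
$$|M-\hat\theta|\le\frac{\sqrt K}{N\sqrt d},\qquad H(M)\le Cd\log d. \tag{10}$$

## B PROOF

### B.1 A Coupling Lemma

Give each example a tag $q_i=q(M,x_i,y_i)$, where $q$ is a fixed function with at most $J$ values. Let $T$ be the histogram of the tags, and let $Z=(M,q_1,\dots,q_N)$. Then $H(T)\le J\log(N+1)$.

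**Lemma 5.** *Let $S$ be a summary of size at most $b$. On an extension of the probability space there is a dataset $\mathcal D'$ whose conditional law given $(S,Z)$ is $P_{\mathcal D\mid Z}$, and*
$$\mathbb E|\Delta|^2\le\frac8p\big(b+H(M)+N\log J\big), \tag{11}$$
$$I(\theta;S\mid M)\le H(T)+\mathbb E\,\mathrm{KL}(\mu\|\mu'). \tag{12}$$
*The dataset $\mathcal D'$ has the same law, checkpoint and tags as $\mathcal D$. Moreover, $\mathbb E[\Xi'\mid S,Z]=\mathbb E[\Xi\mid M,T]$.*

*Proof.* Given $(S,Z)$, couple $P_{X\mid S,Z}$ and $P_{X\mid Z}$ optimally for $W_2$. Complete $X'$ to $\mathcal D'$ by drawing labels from their conditional law given the features and $Z$. This gives the stated conditional law. Since $Z$ is a function of the dataset, the checkpoints and tags agree.

Apply the triangle inequality through $\rho^{\otimes N}$, followed by (1):
$$\mathbb E|\Delta|^2\le\tfrac4p\big(I(X;S,Z)+I(X;Z)\big)\le\tfrac8p\big(b+H(Z)\big).$$
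This proves (11).

Permuting the examples preserves the law of $(\theta,\mathcal D)$ and leaves $M$, $T$ and $\Xi$ unchanged. So, given $(\theta,\Xi,M,T)$, the tags are a uniformly random arrangement of $T$. This proves the last assertion, and it shows that $I(\theta;Z\mid M)=I(\theta;T\mid M)\le H(T)$. Hence
$$I(\theta;S\mid M)\le H(T)+I(\theta;S\mid Z).$$
Finally, $P_{\theta\mid S,Z}=\mathbb E[\mu\mid S,Z]$ and $P_{\theta\mid Z}=\mathbb E[\mu'\mid S,Z]$. Joint convexity of KL divergence gives $I(\theta;S\mid Z)\le\mathbb E\,\mathrm{KL}(\mu\|\mu')$. ∎

### B.2 Proof of Theorem 1: Upper Bound

Let $\mathcal B=\{\theta:|\theta|\le L\sqrt d\}$ and
$$\lambda=1+\inf_{\theta\in\mathcal B}\lambda_{\min}\big(\nabla^2F(\theta)\big).$$
The posterior is $\lambda$-strongly log-concave, so $\Xi\preceq(K/\lambda)I$ by (2).

**Lemma 6.** *There are constants $c_0,r_0>0$ such that, for all $\theta_1,\theta_2\in\mathcal B$ and all $v\in\mathbb R^{d\times K}$ with $|v|=1$,*
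$$\rho\big(|v^\top x|_\infty\ge c_0/\sqrt d,\ \ |\theta_1^\top x|_\infty\le r_0,\ \ |\theta_2^\top x|_\infty\le r_0\big)\ge c_0. \tag{13}$$
*For a sample of any size $n\ge d/2$, with probability at least $1-Ce^{-cn}$,*
$$\|X\|^2\le Cn/d\qquad\text{and}\qquad\lambda\ge cn/d. \tag{14}$$
*Consequently, $\mathbb E\lambda^{-2}\le C(d/n)^2$.*

*Proof.* By (5) and (A1), $\sqrt d\,\langle w,x\rangle$ is $C$-sub-Gaussian for every unit vector $w$. Bernstein's inequality and a $1/4$-net of the sphere give the bound on $\|X\|$ (Vershynin, 2018, Chapter 4).

Some column $v_k$ of $v$ has $\mathbb E\langle v_k,x\rangle^2\ge1/(KLd)$, and its fourth moment is at most $C/d^2$. By the Paley–Zygmund inequality, the first event in (13) has probability at least $2c_0$ when $c_0$ is small. By Markov's inequality, each of the other two fails with probability at most $L^3/r_0^2$. Taking $r_0$ large proves (13).

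For $\theta_1=\theta_2=\theta$, the sets in (13) are fixed Boolean combinations of $4K$ half-spaces. They form a class of VC dimension at most $Cd$. Suppose $n\ge C_0d$ for a large constant $C_0$. By the Vapnik–Chervonenkis inequality, with probability at least $1-Ce^{-cn}$, each of these sets contains at least $c_0n/2$ sample points. Since $\nabla^2\psi\succeq cI$ on $[-r_0,r_0]^K$,
$$\langle v,\nabla^2F(\theta)v\rangle=\sum_i(v^\top x_i)^\top\nabla^2\psi(\theta^\top x_i)(v^\top x_i)\ge cn/d.$$
For $n<C_0d$, use $\lambda\ge1$. The bound on $\mathbb E\lambda^{-2}$ follows from (14) and $\lambda\ge1$. ∎

The next lemma shows that posteriors with the same mean differ only through their curvature.

**Lemma 7.** *For any two datasets, put $\Phi=F'-F$ and $v=\mathbb E_\mu\nabla\Phi$. Then*
$$\mathrm{KL}(\mu\|\mu')\le\frac{\mathbb E_\mu|\nabla^2\Phi|^2}{2\lambda\lambda'}+\langle v,\hat\theta-\hat\theta'\rangle. \tag{15}$$

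*Proof.* Let $\mu'_v\propto e^{\langle v,\theta\rangle}\mu'$. By Jensen's inequality,
$$\mathrm{KL}(\mu\|\mu')=\mathrm{KL}(\mu\|\mu'_v)+\langle v,\hat\theta\rangle-\log\mathbb E_{\mu'}e^{\langle v,\theta\rangle}\le\mathrm{KL}(\mu\|\mu'_v)+\langle v,\hat\theta-\hat\theta'\rangle.$$
The measure $\mu'_v$ is $\lambda'$-strongly log-concave, and $\nabla\log(d\mu/d\mu'_v)=\nabla\Phi-v$. The logarithmic Sobolev inequality therefore gives
$$\mathrm{KL}(\mu\|\mu'_v)\le\frac{\mathbb E_\mu|\nabla\Phi-v|^2}{2\lambda'}.$$
Now apply the Poincaré inequality for $\mu$ to each coordinate of $\nabla\Phi$. ∎

**Choice of tags.** We have $\hat\theta^\top x_i=\mathbb E[\theta^\top x_i\mid\mathcal D]$. By Jensen's inequality and (10), $|M^\top x_i|$ is $C$-sub-Gaussian. Hence, for $r=C\sqrt{\log d}$,
$$\mathbb E\big[|M^\top x_i|^2\,\mathbf 1\{|M^\top x_i|_\infty>r\}\big]\le1/d.$$
Partition $[-r,r]^K$ into cubes of side at most $\eta=d^{-1/(K+2)}\sqrt{\log d}$. Let $q_i$ be the cube containing $M^\top x_i$, with one extra tag for the exterior. Then $J\le Cd^{K/(K+2)}$ and $H(T)\le C\varepsilon_d$.

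Take $\mathcal D'$ from Lemma 5. By (11) and the equality of tags,
$$\mathbb E|\Delta|^2\le \frac{C(b+N\log d)}{d},\qquad\mathbb E|\Delta M|^2\le N\Big(K\eta^2+\frac4d\Big)\le CN\eta^2. \tag{16}$$

**The Hessian term.** The $(k,l)$ block of $\nabla^2F(\theta)$ is $X^\top AX$, where $A=\mathrm{diag}(\partial_k\partial_l\psi(\theta^\top x_i))$. The corresponding block of $\nabla^2\Phi$ is
$$\Delta^\top A'X'+X^\top A'\Delta+X^\top(A'-A)X.$$
By (A2) and $|x_i|\le1$, we have $\|A'\|\le C$ and $|(A'-A)X|\le C|\Delta\theta|$. Moreover,
$$\mathbb E_\mu|\Delta\theta|^2=|\Delta\hat\theta|^2+\langle\Delta^\top\Delta,\Xi\rangle\le2|\Delta M|^2+C|\Delta|^2.$$
Summing over the $K^2$ blocks gives
$$\mathbb E_\mu|\nabla^2\Phi|^2\le C\big(\|X\|^2+\|X'\|^2\big)\big(|\Delta|^2+|\Delta M|^2\big).$$
When both datasets satisfy (14), the first term of (15) is therefore at most $C(d/N)(|\Delta|^2+|\Delta M|^2)$. It is always at most $CN^2d$, so the complementary event contributes at most $CN^3e^{-cN}\le C$ to its expectation.

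**The mean term.** On $\mathcal B$ we have $|\nabla\psi(\theta^\top x)|\le C\sqrt d$. Also $\mathbb E|y_i|\le C\sqrt d$, because the label has conditional mean $\nabla\psi$ and conditional covariance $\nabla^2\psi$. Thus $\mathbb E|v|\le CN\sqrt d$. The two checkpoints agree, so (10) gives $\mathbb E|\langle v,\hat\theta-\hat\theta'\rangle|\le C$.

Combining these estimates with (16), we obtain
$$\mathbb E\,\mathrm{KL}(\mu\|\mu')\le C\big(b/N+\log d+d\eta^2\big)\le C(b/N+\varepsilon_d). \tag{17}$$
The upper bound in (8) now follows from (12). ∎

### B.3 Proof of Theorem 1: Lower Bound

We first record an information bound. Let $\tilde\theta$ be a function of a random variable $U$. Let $\mathcal E$ consist of $n$ examples from the pretraining model that are independent of $U$ given $\theta$. Then
$$I(\theta;\mathcal E\mid U)\le Cn\,\mathbb E\big\langle(\theta-\tilde\theta)(\theta-\tilde\theta)^\top,\Sigma\big\rangle. \tag{18}$$
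Indeed, the mutual information is at most the average KL divergence to the model with parameter $\tilde\theta$, and (A2) gives $\mathrm{KL}(P(\cdot\mid u)\|P(\cdot\mid u'))\le C|u-u'|^2$. The bound also holds conditionally on each value of $U$.

The next lemma says that the posterior is more certain at training features than at fresh ones.

**Lemma 8.** *If $d$ exceeds a constant, then $\mathbb E\langle\Xi,N\Sigma-W\rangle\ge cd^2/N$.*

*Proof.* A subscript $-$ refers to the first $N-1$ examples. Put $\xi=\theta-\hat\theta_-$, $m=\hat\theta-\hat\theta_-$ and $(x,y)=(x_N,y_N)$. Then $\mathbb E[\xi\xi^\top\mid\mathcal D]=\Xi+mm^\top$. Since $x$ is independent of $\xi$, we also have $\mathbb E\langle\xi\xi^\top,\Sigma-xx^\top\rangle=0$. These two identities and exchangeability give
$$\frac1N\mathbb E\langle\Xi,N\Sigma-W\rangle=\mathbb E|m^\top x|^2-\mathbb E\langle mm^\top,\Sigma\rangle. \tag{19}$$

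To bound the first term, we start with the estimation error. Apply (18) with $U=\tilde\theta=\theta+\sqrt{d/N}\,G$, where $G$ is standard Gaussian. The prior covariance is at most $I$, so
$$I(\theta;\mathcal D_-)\le I(\theta;U)+I(\theta;\mathcal D_-\mid U)\le\tfrac{dK}2\log(1+N/d)+Cd.$$
By (A3) and the Gaussian maximum-entropy bound,
$$-Ld-I(\theta;\mathcal D_-)\le h(\theta\mid\mathcal D_-)\le\tfrac{dK}2\log\frac{2\pi e\,\mathbb E|\xi|^2}{dK}.$$
Hence $\mathbb E|\xi|^2\ge cd^2/N$.

The residual $e=y-\nabla\psi(\hat\theta_-^\top x)$ is a function of $\mathcal D$ and satisfies $\mathbb E|e|^2\le C$. Therefore
$$\mathbb E\langle m^\top x,e\rangle=\mathbb E\langle\xi^\top x,e\rangle=\mathbb E\big\langle\xi^\top x,\nabla\psi(\theta^\top x)-\nabla\psi(\hat\theta_-^\top x)\big\rangle\ge c\,\frac{\mathbb E|\xi|^2}{d}.$$
The last step uses convexity of $\psi$ and (13) with $v=\xi/|\xi|$. Cauchy–Schwarz now gives $\mathbb E|m^\top x|^2\ge c(d/N)^2$.

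For the second term of (19), the transport inequality for $\mu_-$ gives $|m|^2\le2\,\mathrm{KL}(\mu\|\mu_-)/\lambda_-$. By (18),
$$\mathbb E[\mathrm{KL}(\mu\|\mu_-)\mid\mathcal D_-]\le C\langle\Xi_-,\Sigma\rangle\le C/\lambda_-.$$
Lemma 6 then yields $\mathbb E\langle mm^\top,\Sigma\rangle\le(L/d)\,\mathbb E|m|^2\le Cd^{-1}(d/N)^2$. For large $d$, the first term of (19) dominates. ∎

**Lemma 9.** *For every random variable $U$,*
$$\mathbb E\big|\mathbb E[W\mid U]-N\Sigma\big|^2\le \frac{CN}{d^2}\big(I(X;U)+1\big).$$

*Proof.* Given $U$, couple $X$ optimally with $\tilde X\sim\rho^{\otimes N}$. By (1), $\mathbb E|X-\tilde X|^2\le2I(X;U)/p$. By Jensen's inequality, the left side is at most
$$\mathbb E|X^\top X-\tilde X^\top\tilde X|^2\le\mathbb E\big[(\|X\|+\|\tilde X\|)^2|X-\tilde X|^2\big].$$
Now use (14). Its failure contributes at most $CN^2e^{-cN}\le CN/d^2$. ∎

We now prove the lower bound. Let $\gamma\in(0,1)$ be a small constant, chosen below. Until it is chosen, no other constant depends on it. If $\varepsilon_d>\gamma d^2/N$, the lower bound in (8) is trivial for a large enough $C$. We may therefore assume
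$$\log d\le\varepsilon_d\le\gamma d^2/N\le\gamma d. \tag{20}$$
In particular, $d$ is large when $\gamma$ is small.

**The summary.** Let $S_s=\sqrt s\,W+G$, where $G$ is an independent $d\times d$ standard Gaussian matrix, and put $t=2\gamma b/N$. By (3), for every $s\le t$,
$$I(\mathcal D;S_s)\le\tfrac s2\,\mathbb E|W-N\Sigma|^2\le sN/2\le\gamma b\le\gamma d^2.$$
In particular, $S_t$ has size at most $b$.

Let $M^+=(M,T)$, with the tags of Appendix B.2, so that $H(M^+)\le Cd\log d$. Apply (3) with $U=M^+$ and with $U=(M^+,\theta)$, and subtract:
$$I(\theta;S_t\mid M^+)=\frac12\int_0^t\mathbb E|\Gamma_s|^2ds,\qquad\Gamma_s=\mathbb E[W\mid S_s,M^+,\theta]-\mathbb E[W\mid S_s,M^+]. \tag{21}$$
We show that $\mathbb E|\Gamma_s|^2\ge c$ for every $s\le t$.

**A test matrix.** Put $\zeta=\theta-M$ and $Y=\mathbb E[W\mid S_s,M^+]-N\Sigma$. The matrix $\zeta\zeta^\top$ is a function of $(\theta,M)$. Its conditional mean given $(\mathcal D,S_s)$ is $\Xi+(\hat\theta-M)(\hat\theta-M)^\top$. With (10), this gives
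$$-\mathbb E\langle\zeta\zeta^\top,\Gamma_s\rangle\ge\mathbb E\langle\Xi,N\Sigma-W\rangle+\mathbb E\langle\Xi,Y\rangle-\frac C{Nd}. \tag{22}$$

To bound the middle term, take $\mathcal D'$ from Lemma 5 for the summary $S_s$. Since $Y$ is a function of $(S_s,Z)$,
$$\mathbb E\langle\Xi,Y\rangle=\mathbb E\langle\Xi-\Xi',Y\rangle+\mathbb E\big\langle\mathbb E[\Xi\mid M^+],\ \mathbb E[W\mid M^+]-N\Sigma\big\rangle. \tag{23}$$

For fixed datasets, couple $\mu$ and $\mu'$ optimally, and let $\xi,\xi'$ be the centered draws. Then
$$\Xi-\Xi'=\mathbb E(\xi-\xi')\xi^\top+\mathbb E\,\xi'(\xi-\xi')^\top.$$
Apply (4) column by column, and then $T_2(\lambda')$:
$$|\Xi-\Xi'|^2\le C\Big(\frac1\lambda+\frac1{\lambda'}\Big)W_2^2(\mu,\mu')\le \frac{C}{\lambda'}\Big(\frac1\lambda+\frac1{\lambda'}\Big)\mathrm{KL}(\mu\|\mu').$$
We always have $|\Xi-\Xi'|^2\le Cd$. So (14), (17) and (20) give
$$\mathbb E|\Xi-\Xi'|^2\le C(d/N)^2\cdot\gamma d^2/N.$$
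Lemma 9 and (20) give $\mathbb E|Y|^2\le C\gamma N$. By Cauchy–Schwarz, the first term of (23) has absolute value at most $C\gamma d^2/N$.

For the second term, Lemma 6 gives $\mathbb E|\Xi|^2\le Cd(d/N)^2$. By Lemma 9 and (20), its absolute value is at most
$$C\sqrt d\,\frac dN\sqrt{\frac{N\log d}d}=Cd\sqrt{\frac{\log d}N}\le C\sqrt\gamma\,\frac{d^2}N.$$
Now fix $\gamma$ small enough. Lemma 8 and (22) yield
$$-\mathbb E\langle\zeta\zeta^\top,\Gamma_s\rangle\ge cd^2/N. \tag{24}$$

**Conclusion.** The Poincaré inequality, applied to the coordinates of $\theta$ and then to $|\theta-\hat\theta|^2$, gives $\mathbb E_\mu|\theta-\hat\theta|^4\le Cd^2/\lambda^2$. Hence
$$\mathbb E|\zeta\zeta^\top|^2\le\mathbb E|\zeta|^4\le C(d^2/N)^2.$$
Together with (24) and Cauchy–Schwarz, this proves $\mathbb E|\Gamma_s|^2\ge c$. By (21),
$$I(\theta;S_t\mid M)\ge I(\theta;S_t\mid M^+)-H(T)\ge cb/N-C\varepsilon_d.\qquad∎$$

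### B.4 Proof of Theorem 3

**Step 1: the posterior covariance is small on average.** Write $\mathcal D_N,\hat\theta_N,\Xi_N$ for the objects built from the first $N$ examples of an infinite sequence. Put $\Lambda_N=\mathbb E|\Xi_N|^2/d$.

View parameters as vectors in $\mathbb R^{dK}$, and let $\mathcal C_N$ be the full posterior covariance. Then $\Xi_N$ is the sum of its $K$ diagonal blocks, so $|\Xi_N|^2\le K|\mathcal C_N|^2$. Let $m_N=\hat\theta_{N+1}-\hat\theta_N$ and $g=g(x_{N+1},y_{N+1})$. By (B2),
$$\mathbb E[m_Ng^\top\mid\mathcal D_N]=\mathbb E[(\theta-\hat\theta_N)g^\top\mid\mathcal D_N]=\mathcal C_N.$$
Inequality (4) gives $|\mathcal C_N|^2\le Ld\,\mathbb E[|m_N|^2\mid\mathcal D_N]$. The $m_N$ are martingale increments, so $\sum_N\mathbb E|m_N|^2\le\mathbb E|\theta|^2\le L^2d$. Therefore
$$\sum_{N\ge1}\Lambda_N\le KL^3d. \tag{25}$$

**Step 2: coupling.** Fix $N\le Ld$, and put $\eta=d^{-1/(4K+1)}$. Partition $[-1/\eta,1/\eta]^{2K}$ into cubes of side at most $\eta$. Tag example $i$ by the cube containing $(M^\top x_i,y_i)$, with one extra tag for the exterior. Then $J\le C\eta^{-4K}$ and $H(T)\le Cd\eta\log d$.

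By Jensen's inequality, (10) and (B1), we have $\mathbb E|(M^\top x_i,y_i)|^4\le C$. The exterior therefore contributes at most $C\eta^2$ to the second moment of this vector. For the dataset $\mathcal D'$ of Lemma 5, it follows that
$$\mathbb E|\Delta M|^2+\mathbb E\sum_i|y_i-y_i'|^2\le Cd\eta^2,\qquad\mathbb E|\Delta|^2\le Cd\beta. \tag{26}$$

**Step 3: logits move little under the posterior.** Expand $\mathrm{tr}\,W^3$ according to which sample indices coincide:
$$\mathbb E\,\mathrm{tr}\,W^3\le N+3N^2\,\mathrm{tr}\,\Sigma^2+N^3\,\mathrm{tr}\,\Sigma^3\le Cd.$$
Let $\sigma_j$ be the singular values of $\Delta$. The triangle inequality for the Schatten 6-norm gives $\mathbb E\sum_j\sigma_j^6\le Cd$. Hence
$$\mathbb E|\Delta^\top\Delta|^2=\mathbb E\sum_j\sigma_j^4\le\Big(\mathbb E\sum_j\sigma_j^2\Big)^{1/2}\Big(\mathbb E\sum_j\sigma_j^6\Big)^{1/2}\le Cd\sqrt\beta.$$
By Cauchy–Schwarz, $\mathbb E\langle\Delta^\top\Delta,\Xi\rangle\le Cd\,\beta^{1/4}\Lambda_N^{1/2}$.

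Put $w_i=(\theta^\top x_i,y_i)$ and $w_i'=(\theta^\top x_i',y_i')$. Recall that $\mathbb E_\mu|\Delta\theta|^2=|\Delta\hat\theta|^2+\langle\Delta^\top\Delta,\Xi\rangle$. With (10) and (26), we obtain
$$A_N:=\mathbb E\,\mathbb E_\mu\sum_i|w_i-w_i'|^2\le Cd\big(\eta^2+\beta^{1/4}\Lambda_N^{1/2}\big). \tag{27}$$

**Step 4: the posteriors are close.** The prior and the normalizing constants cancel in the symmetrized divergence:
$$\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)=\mathbb E_\mu(F'-F)+\mathbb E_{\mu'}(F-F').$$
By (B1),
$$|F'-F|\le L\sum_i\big(1+2|w_i|+|w_i-w_i'|\big)|w_i-w_i'|.$$
When $\theta$ is drawn from $\mu$, the pair $(\theta,\mathcal D)$ has its original law, so $\mathbb E\,\mathbb E_\mu|w_i|^2\le C$. Cauchy–Schwarz gives
$$\mathbb E\,\mathbb E_\mu|F'-F|\le C\big(\sqrt{NA_N}+A_N\big).$$
Since $\mathcal D'$ has the same law as $\mathcal D$, this estimate and (27) also hold with the two datasets exchanged. Using (12) and $\beta\le1$, we conclude that
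$$\mathcal V_N(b)\le Cd\big(\eta\log d+\beta^{1/8}(1+\Lambda_N)\big).$$
Summing over $N\le Ld$ and applying (25) proves (9). The last assertion of the theorem follows from Markov's inequality. ∎

### B.5 Proof of Corollary 4

Take $d_0\ge L$, so that $N\le d^2$ and Theorem 1 applies.

For (i), the risk $R_n(U)$ is nonincreasing in $n$, because a learner may ignore examples. By (7), some $j\in\{n,\dots,n+k\}$ has $g_j\le\mathcal V_N(b)/(k+1)$. Then
$$R_{n+k}(M)\le R_j(M)=R_j(M,S)+g_j\le R_n(M,S)+\frac{\mathcal V_N(b)}{k+1},$$
and the upper bound in (8) finishes the proof.

For (ii), all risks are finite by (18). Apply (7) with the summary $\mathcal D$ itself:
$$\sum_{n<ad}\big(R_n(M)-R_n(\mathcal D)\big)=I(\theta;\mathcal D\mid M)-I(\theta;\mathcal D\mid M,O_{1:ad}).$$
For large $d$, the first term is at least $\mathcal V_N(d^2)\ge c_1d$, where $c_1>0$ does not depend on $a$.

The second term is at most $I(\theta;\mathcal D\mid O_{1:ad})$. Apply (18) with $\tilde\theta=\mathbb E[\theta\mid O_{1:ad}]$, and Lemma 6 with $n=ad$. This bounds it by $CN/a$, which is at most $c_1d/2$ for a large constant $a$.

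For a summary $S$ of size at most $cd^2$, (7) and (8) give
$$\sum_{n<ad}\big(R_n(M)-R_n(M,S)\big)\le C(cd+\varepsilon_d)\le c_1d/4,$$
provided $c$ is small and $d$ is large. Subtracting shows that the average gap in (ii) is at least $c_1/(4a)$. Decreasing $c$ if necessary completes the proof. ∎

## C LIMITATIONS

- **Model class.** The logits are linear in fixed features, $K$ is fixed, and the model is well specified. General deep networks are not covered, and we report no experiments.
- **Known, concentrated features.** A summary can be useful for describing an unknown feature distribution. Concentration also matters. In linear regression with one-hot features, the feature counts and the posterior mean determine the whole posterior.
- **Information rather than computation.** The learner that uses only the checkpoint is Bayes optimal. A summary may still make fine-tuning cheaper, or repair a checkpoint that is not the posterior mean.
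- **Error terms.** The two sides of (8) can match only when $N\ll d^2/\varepsilon_d$. We do not know whether $\varepsilon_d$ can be made logarithmic, or whether the exceptional sample sizes in Theorem 3 can be removed.
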